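# A Short Proof of Logarithmic Regret for Budgeted Unknown Worker Recruitment, with a Corrected Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gao et al. proposed a greedy upper-confidence algorithm, UWR, that recruits $K$ of $N$ workers per round under a budget $B$. Each worker offers $L$ options at known costs and has an unknown quality. Their main theorem states a regret bound of order $NLK^3\ln B$ against the team that the greedy rule would choose from the true qualities. We give a short proof of a bound of order $NK\ln B$ for the same algorithm, using only Hoeffding's inequality. The constant depends on the smallest cost and on the gap between competing greedy steps. If ties allow several greedy teams, the benchmark is the least cost-effective one. The original statement needs both changes: it uses a gap between complete teams, and a three-worker example shows that its explicit inequality is false. With the step gap substituted, and under a sign condition that the original proof also uses, our bound implies that inequality with all other constants unchanged.

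**Index Terms**—Crowdsensing, combinatorial multi-armed bandits, budget constraint, greedy regret, worker recruitment.

## 1 Introduction

In mobile crowdsensing, a platform pays smartphone users to collect data at chosen locations. The platform learns how good a worker is only by hiring that worker, so one budget has to pay for both learning and sensing. Gao et al. [1], extending [2], model this as a combinatorial multi-armed bandit (CMAB) problem. Their Unknown Worker Recruitment (UWR) algorithm gives each worker an upper confidence bound (UCB) and builds a team greedily, by marginal quality per unit cost. For $M$ tasks, Theorem 1 of [1] states an explicit regret bound, summarized there as
$$O\big(NLK^3\ln(B+NLK^2\ln(MLN^2K^2))\big).$$

The proof in [1] keeps a counter for every option and takes a union bound over $2K$ sample sizes at once. It then estimates the stopping round from both sides by solving an implicit logarithmic inequality. We show that none of these steps is needed.

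The statement also needs repair. Eq. (19) of [1] assumes that the selected team has a total UCB score at least that of the benchmark team. A greedy rule guarantees such a comparison only for each single step. **The explicit inequality in Theorem 1 of [1] is false as printed, so we do not prove it verbatim.** We prove it with the appropriate gap, and we give conditions under which the printed gap can be kept.

The contributions are as follows.

- We prove that UWR, unmodified, has regret $O(NK\ln B)$ against the least cost-effective greedy team (Theorem 1). The constant depends on the greedy step gap $\delta$ and the smallest cost, and terms independent of $B$ are absorbed. The proof consists of one comparison of greedy steps, one count, and one budget inequality.
- We recover the explicit bound of [1] with $\delta$ in place of the team gap $\Delta_{min}$ (Corollary 1). We recover it with $\Delta_{min}$ itself when $0<|\Delta_{min}|\le\sqrt{KL}\,\delta$, or when the best team is unique and teams are selected by exact maximization (Corollary 2). These statements assume, as the proof in [1] does, that the largest quality loss $\nabla_{max}$ is nonnegative.
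- We give a counterexample to the printed inequality (Theorem 2). It also shows that neither the factor $\delta^{-2}\ln B$ nor the convention on ties can be dropped.

Section 2 states the model, and Section 3 contains the whole proof of the regret bound. Section 4 recovers the original constants, and Section 5 gives the counterexample. Section 6 credits earlier work, and Section 7 concludes.

## 2 System Model & Problem

We recall the model of [1] and then define the benchmark and the regret.

### 2.1 Model

There are $N$ workers and $M$ tasks. Task $j$ has weight $w_j\ge0$, with $\sum_j w_j=1$. Each worker offers $L$ options. An option $p$ consists of its worker $i(p)$, a nonempty task set $\mathcal M_p$, and a known cost $c_p\in(0,1]$. Let $c_{min}$ be the smallest cost, and write $c(S)=\sum_{p\in S}c_p$. A *team* is a set of $K$ options from distinct workers, where $1\le K\le N$.

Buying $p$ reveals one quality sample for each task in $\mathcal M_p$. All samples are independent and lie in $(0,1]$. Those of worker $i$ have a common distribution with unknown mean $q_i$. We may therefore draw an infinite sequence of samples for each worker in advance and reveal it in order. Let $\mu_{i,n}$ be the average of the first $n$ samples of worker $i$.

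In each round, a task is worth its best sample, or zero if nobody covers it. The reward $U_t$ of round $t$ is the weighted sum of these values. For a nonnegative vector $x=(x_1,\dots,x_N)$ and a set $S$ of options, put
$$u_x(S)=\sum_j w_j\max\{x_{i(p)}: p\in S,\ j\in\mathcal M_p\},\qquad \max\emptyset=0 .$$

### 2.2 Problem

The marginal gain per unit cost of adding $p$ to a set $A$ is
$$g_x(p\mid A)=\frac{u_x(A\cup\{p\})-u_x(A)}{c_p}.$$
An option is *available* after $A$ if its worker does not occur in $A$. An *$x$-greedy run* starts from $A=\emptyset$ and, $K$ times, adds an available option maximizing $g_x(\cdot\mid A)$. Its result is an *$x$-greedy team*.

The benchmark $P^\star$ is the $q$-greedy team. Ties are not discussed in [1]. If there are several $q$-greedy teams, we take one with the least ratio $u_q(P)/c(P)$. Write
$$u^\star=u_q(P^\star),\qquad c^\star=c(P^\star),\qquad r=u^\star/c^\star .$$
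If $\tau$ is the last round played, the regret is
$$R(B)=\Big\lfloor \frac{B}{c^\star}\Big\rfloor u^\star-\mathbb E\Big[\sum_{t=1}^{\tau}U_t\Big].\tag{1}$$
This is the $\alpha$-approximation regret of [1, Eq. (13)], because $\alpha$ is defined there as the ratio of the greedy total to the optimal total.

## 3 Algorithm & Analysis

We outline the argument, restate the algorithm, and then prove the bound.

### 3.1 Basic Solution

Call a team $P$ *wasteful* if $u_q(P)<r\,c(P)$. Money spent on any other team earns at least the benchmark rate $r$. It is therefore enough to count the rounds with wasteful teams, and the number of other rounds does not matter.

If no worker is underestimated, a wasteful team must contain a worker who is overestimated by a fixed amount. That worker is then sampled again, so the same sample size cannot be responsible twice.

### 3.2 Detailed Algorithm

**Algorithm 1: UWR [1]**

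1. In round 1, buy the cheapest option of every worker.
2. Before each later round, let $n_i$ be the number of samples seen from worker $i$, let $s=\sum_i n_i$, and set
$$x_i=\mu_{i,n_i}+\sqrt{(K+1)\ln s\,/\,n_i}.$$
3. Compute an $x$-greedy team $P^t$.
4. If $c(P^t)$ is at least the remaining budget, stop. Otherwise buy $P^t$ and return to step 2.

We assume that $B$ pays for round 1. Ties in step 3 may be broken by any rule that does not use future samples.

### 3.3 Performance Analysis

The *step gap* $\delta$ is the smallest positive value of
$$\max_{p'}g_q(p'\mid A)-g_q(p\mid A).\tag{2}$$
Here $A$ ranges over the proper prefixes of $q$-greedy runs, including $\emptyset$, and $p,p'$ range over the options available after $A$. Put $h=\delta c_{min}$. If (2) is never positive, then every team is $q$-greedy and none is wasteful. In that case we read $h^{-2}$ as $0$.

**Lemma 1.** Suppose that $x_i\ge q_i$ for all $i$. Then every wasteful $x$-greedy team contains a worker $i$ with $x_i\ge q_i+h$.

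*Proof:* Let $P$ be such a team, and let $\eta$ be the largest value of $x_i-q_i$ among its workers. Put $D(S)=u_x(S)-u_q(S)$. Since the weights sum to 1,
$$D(S)\ge0\ \text{ for all }S,\qquad D(S)\le\eta\ \text{ for }S\subseteq P.\tag{3}$$

A wasteful team is not $q$-greedy, so the run that produced $P$ has a first step that is not $q$-greedy. Say that this step adds $p$ to $A$, while $p'$ maximizes $g_q(\cdot\mid A)$. Since $g_x(p\mid A)\ge g_x(p'\mid A)$, Eqs. (2) and (3) give
$$\begin{aligned}
\delta&\le g_q(p'\mid A)-g_q(p\mid A)\\
&\le\frac{D(A)-D(A\cup\{p'\})}{c_{p'}}+\frac{D(A\cup\{p\})-D(A)}{c_p}\\
&\le\frac{D(A)}{c_{min}}+\frac{\eta-D(A)}{c_{min}}=\frac{\eta}{c_{min}}.
\end{aligned}$$
Hence $\eta\ge h$. ■

We next use Hoeffding's inequality [3]. For fixed $i$, $n$ and $a\ge0$, each of the events $\mu_{i,n}\ge q_i+a$ and $\mu_{i,n}\le q_i-a$ has probability at most $e^{-2na^2}$.

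**Lemma 2.** The number $Z$ of rounds $t\ge2$ in which a wasteful team is bought satisfies
$$\mathbb E[Z]\le 2+\frac{2N(K+1)}{h^2}\ln\frac{8MB}{c_{min}}.$$

*Proof:* An option costs at least $c_{min}$ and yields at most $M$ samples, so $N\le s\le MB/c_{min}$ in step 2. Put $\Lambda=(K+1)\ln(MB/c_{min})$.

- Call an integer $s\ge N$ *low* if $\mu_{i,n}+\sqrt{(K+1)\ln s/n}<q_i$ for some $i$ and some $n\le s$.
- Call a pair $(i,n)$ *high* if $\mu_{i,n}+\sqrt{\Lambda/n}\ge q_i+h$.

Consider a round in which a wasteful team is bought. Either the current $s$ is low, or Lemma 1 applies and $(i,n_i)$ is high for some recruited worker $i$. The round increases both $s$ and the $n_i$ of every recruited worker, so no integer or pair is used twice. Thus
$$Z\le\#\{\text{low integers}\}+\#\{\text{high pairs}\}.$$

A fixed $s\ge N$ is low with probability at most $Ns\cdot s^{-2(K+1)}\le s^{-2}$. These probabilities sum to less than 2.

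If $n>2\Lambda/h^2$, then $\sqrt{\Lambda/n}<3h/4$. Such a pair $(i,n)$ is high only if $\mu_{i,n}\ge q_i+h/4$, which has probability at most $e^{-nh^2/8}$. The expected number of high pairs is therefore at most
$$N\Big(\frac{2\Lambda}{h^2}+\sum_{n\ge1}e^{-nh^2/8}\Big)\le\frac{N(2\Lambda+8)}{h^2}.$$
The lemma follows because $8\le2(K+1)\ln8$. ■

**Theorem 1.** With $P^\star$ as in Section 2.2 and $h=\delta c_{min}$, Algorithm 1 satisfies
$$R(B)\le r\Big(N+3K+\frac{2NK(K+1)}{h^2}\ln\frac{8MB}{c_{min}}\Big).\tag{4}$$

*Proof:* Round 1 costs at most $N$, and at most $K$ is left unspent. Hence
$$B\le N+K+\sum_{t=2}^{\tau}c(P^t).$$

The team $P^t$ and the decision to buy it are fixed before the samples of round $t$ are seen. An expected maximum is at least the maximum of the expectations, so a round that is played has conditional expected reward at least $u_q(P^t)$. Since $\tau\le B/c_{min}$, we may sum over rounds to get
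$$R(B)\le rB-\mathbb E\sum_{t=2}^{\tau}u_q(P^t)\le r(N+K)+\mathbb E\sum_{t=2}^{\tau}\big(r\,c(P^t)-u_q(P^t)\big).$$
A term of the last sum is at most $rK$ if $P^t$ is wasteful, and at most $0$ otherwise. Thus $R(B)\le r(N+K+K\,\mathbb E[Z])$, and Lemma 2 gives (4). ■

Since $r\le1/(Kc_{min})$, the coefficient of $\ln B$ in (4) is at most $2N(K+1)/(\delta^2c_{min}^3)$. If the gap and $c_{min}$ are treated as constants, as they are in [1], the regret is $O(NK\ln B)$ plus a term independent of $B$. This is within the order stated in [1].

## 4 Recovering the Original Constants

This section checks that (4) is at least as strong as the explicit expression of [1], once the gap is corrected.

### 4.1 Problem Description

Suppose that there is more than one team. With $P$ ranging over teams, [1] defines
$$\Delta_{min}=r-\max_{P\ne P^\star}\frac{u_q(P)}{c(P)},\qquad \nabla_{max}=u^\star-\min_{P\ne P^\star}u_q(P).$$
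For a real number $\Delta\ne0$, put
$$\begin{aligned}
\varphi_1&=\frac{4(K+1)K^2}{(\Delta c_{min})^2},\qquad
\varphi_2=\varphi_1\ln(NM)+1+\frac{K\pi^2}{3},\qquad
\varphi_3=\frac{NL\varphi_2}{c^\star},\\
\varphi_4&=\frac{2NL}{Kc_{min}}\Big(\varphi_1\ln\frac{2NL\varphi_1}{Kc_{min}}-\varphi_1+\varphi_2\Big),\qquad
\varphi_5=NL\nabla_{max}+u^\star\Big(\frac1{c^\star}+\varphi_3+1\Big),
\end{aligned}$$
and
$$\Phi(\Delta)=\Big(NL\nabla_{max}\varphi_1+\frac{u^\star\varphi_1\varphi_3}{\varphi_2}\Big)\ln\Big(\frac{2B}{c^\star}+\varphi_4\Big)+\varphi_5 .$$

Theorem 1 of [1] asserts that $R(B)\le\Phi(\Delta_{min})$. Its proof multiplies an upper bound on the counters by $\nabla_{max}$, and so presupposes $\nabla_{max}\ge0$. We need this condition only in the present section.

### 4.2 Performance Analysis

**Corollary 1.** Suppose that $\nabla_{max}\ge0$ and $0<|\Delta|\,c_{min}\le\sqrt{KL}\,h$. Then the right side of (4) is at most $\Phi(\Delta)$. In particular, when $\nabla_{max}\ge0$, Algorithm 1 satisfies $R(B)\le\Phi(\delta)$ whenever (2) takes a positive value, and $R(B)\le\Phi(\Delta_{min})$ whenever $0<|\Delta_{min}|\le\sqrt{KL}\,\delta$.

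*Proof:* We have $2NL/(Kc_{min})\ge1/c_{min}\ge1$, as well as $\varphi_1\ln\varphi_1-\varphi_1\ge-1$ and $\varphi_2\ge1+K$. Hence $\varphi_4\ge K/c_{min}$.

Put $y=2B/c^\star+\varphi_4\ge1$. The inequality $(a+b)^2\ge4ab$ and the bound $c^\star\le K$ give $y^2\ge8B/c_{min}$. Therefore $\ln(8MB/c_{min})\le2\ln(NMy)$.

The hypothesis on $\Delta$ says that $4K(K+1)/h^2\le L\varphi_1$. Also, $N+3K\le NL(1+K\pi^2/3)$. So the right side of (4) is at most
$$rNL\Big(1+\frac{K\pi^2}{3}+\varphi_1\ln(NMy)\Big)=\frac{u^\star\varphi_1\varphi_3}{\varphi_2}\ln y+u^\star\varphi_3\le\Phi(\Delta).\qquad■$$

The printed gap is also sufficient if the algorithm really compares complete teams.

**Corollary 2.** Suppose that a unique team maximizes $u_q(P)/c(P)$. Take it as $P^\star$, and suppose that $\nabla_{max}\ge0$. If step 3 is replaced by exact maximization of $u_x(P)/c(P)$ over teams, then $R(B)\le\Phi(\Delta_{min})$.

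*Proof:* Suppose that $x\ge q$ and a team $P\ne P^\star$ is selected. Define $\eta$ as in Lemma 1. By (3),
$$r\le\frac{u_x(P^\star)}{c^\star}\le\frac{u_x(P)}{c(P)}\le r-\Delta_{min}+\frac{\eta}{Kc_{min}}.$$
So the conclusion of Lemma 1 holds with $h=Kc_{min}\Delta_{min}$. The proofs of Lemma 2 and Theorem 1 use the selection rule and the choice of $P^\star$ only through that conclusion. Hence (4) holds with this $h$, and the calculation in Corollary 1 applies with $\Delta=\Delta_{min}$. ■

## 5 Performance Evaluation

We evaluate UWR analytically on small noiseless instances, to show why the statement of [1] has to change.

### 5.1 Evaluation Methodology

Take $N=3$, $K=2$, $L=1$, and four tasks of weight $1/4$. For $0\le\varepsilon<1$, the workers are given in Table 1.

TABLE 1: The test instance.

| Worker | Tasks | Cost | Value of every sample |
|---|---|---|---|
| 1 | $\{1,2\}$ | 1 | $1$ |
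| 2 | $\{3,4\}$ | 1 | $1$ |
| 3 | $\{2,3\}$ | 1 | $1-\varepsilon$ |

The team $\{1,2\}$ has value 1, and each of the other two teams has value $(3-\varepsilon)/4$. So $\{1,2\}$ is the unique optimal team. With it as the benchmark,
$$\Delta_{min}=(1+\varepsilon)/8,\qquad\nabla_{max}=(1+\varepsilon)/4.$$
For $\varepsilon>0$ it is also the only $q$-greedy team, and $\delta=\varepsilon/2$.

### 5.2 Evaluation Results

**Theorem 2.** Let $T\ge2$ be an integer and $B=2T+4$. On the instance of Table 1, the regret of Algorithm 1 against $\{1,2\}$ satisfies
$$R(B)\ge\min\Big\{\frac T{20},\ \frac{3\ln T}{32\,\varepsilon^2}\Big\},\tag{5}$$
where the second term is $+\infty$ if $\varepsilon=0$. For $T=10^7$ and $\varepsilon=10^{-3}$, we have $R(B)>\Phi(\Delta_{min})$.

*Proof:* Round 1 earns 1, and exactly $T$ further rounds are played. Let $Z$ of these use worker 3. By (1),
$$R(B)=1+Z(1+\varepsilon)/4\ge(Z+1)/4.$$
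If $Z+1\ge T/5$, then (5) follows.

Otherwise $T-Z\ge4(Z+1)$. Just before the last round that buys $\{1,2\}$, we have
$$n_1,n_2\ge2(T-Z)\ge8(Z+1),\qquad n_3\le2(Z+1),\qquad s\ge T.$$
Worker 3 is not the first greedy choice in that round, so $x_3\le\max\{x_1,x_2\}$. This gives
$$\varepsilon\ge\sqrt{\frac{3\ln s}{2(Z+1)}}-\sqrt{\frac{3\ln s}{8(Z+1)}}\ge\sqrt{\frac{3\ln T}{8(Z+1)}}.$$
Thus $\varepsilon>0$ and $Z+1\ge3\ln T/(8\varepsilon^2)$, which proves (5).

For every $\varepsilon\in[0,1)$ we have $\varphi_1\le3072$, $\varphi_2\le7642$, $\varphi_4\le10^5$ and $\varphi_5\le11466$. Hence
$$\Phi(\Delta_{min})\le9216\ln(B+10^5)+11466.$$
At $T=10^7$ and $\varepsilon=10^{-3}$, this is less than $1.7\cdot10^5$, whereas (5) gives $R(B)\ge5\cdot10^5$. ■

**The gap.** For fixed $\varepsilon>0$ and large $T$, (5) reads $R(B)\ge3\ln T/(128\,\delta^2)$, while $\Delta_{min}\ge1/8$. So the factor $\delta^{-2}\ln B$ in Theorem 1 is sharp on this family. With $\varepsilon=T^{-1/2}$, the regret is at least $T/20$. Thus no enlargement of the numerical constants in [1] can repair the printed inequality.

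**Ties.** At $\varepsilon=0$, the team $\{1,2\}$ is one of three $q$-greedy teams, and the regret against it is linear in $B$ on this fixed instance. A logarithmic bound therefore cannot hold against an arbitrary greedy team.

**A fixed approximation factor.** It is also asserted in [1] that $\alpha\ge1/2$. However, replacing the benchmark by a fixed fraction $\alpha_0>0$ of the optimum does not rescue the theorem. Take $K=2$, $L=1$, two tasks of weight $1/2$, and all samples equal to 1. Workers 1 and 2 cover the first task at cost $\gamma$ each. Worker 3 covers the second task at cost 1.

If the greedy rule starts with worker 1 or 2, it takes one with the larger index, and the other then has zero marginal gain. So every round includes worker 3, and UWR earns at most $B$. Repeating the team $\{1,2\}$ earns $\frac12\lfloor B/(2\gamma)\rfloor$. For $\gamma<\alpha_0/4$, the regret against $\alpha_0$ times the optimum is linear in $B$.

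## 6 Related Work

The model, the algorithm and the target bound are due to Gao et al. [1], [2]. Their proof follows a line of counter arguments that runs from UCB1 [4] through Gai et al. [5] to Zhou and Tomlin [6], who also use a two-sided estimate of the stopping round. Sawwan and Wu [7] extend the model to reward task diversity. We know of no earlier correction of Theorem 1 of [1], and of no shorter proof for this algorithm.

The general CMAB analysis of Chen et al. [8] requires an oracle with an approximation guarantee. Perrault et al. [9] give a budgeted analysis of this kind, for a greedy rule that may choose the size of its set. The last example in Section 5.2 shows that the rule in UWR, which must take exactly $K$ workers, has no constant approximation factor. These results therefore do not yield Theorem 1.

Each part of our argument has a precedent.

- Lin et al. [10] introduced regret against the offline greedy solution, measured through gaps between greedy steps. Their algorithms keep separate estimates for each prefix.
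- Kong et al. [11] use such gaps for Thompson sampling with a greedy oracle and no budget. Their work is the closest to Lemma 1. They also obtain a $\ln T/\delta^2$ lower bound from a near tie in a noiseless coverage instance, and Theorem 2 applies that mechanism to UWR.
- The division in Lemma 2 into low indices and sample sizes with high indices is standard for single-play bandits [12, Ch. 8]. Krishnamurthy [13] gives another short treatment of the single-play case.
- Writing budgeted regret as a sum of terms $r\,c(P)-u_q(P)$ appears in [9, Proposition 1].

What we add is the combination of these ideas for UWR, the one-sided comparison for unequal costs in Lemma 1, and the correction of the statement. Apart from Hoeffding's inequality, no cited result is used in the proofs.

## 7 Conclusion & Future Work

Against the least cost-effective greedy team, UWR has regret $O(NK\ln B)$, with a constant that depends on the step gap and the smallest cost. The proof needs no option counters, no joint union bound over a team, and no two-sided estimate of the stopping round. When $\nabla_{max}\ge0$, it implies the explicit bound of [1] with the step gap in place of the team gap. With the team gap, that bound is false in general. We have not examined the unknown-cost and fairness variants in [1]. Both also select teams greedily, so step gaps are a natural starting point for analyzing them.
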